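# The Exact Limit of Tracking Two Communities from Streaming Similarity Matrices with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic symmetric nonnegative matrix factorization (SymNMF) follows communities through a stream of random similarity matrices. Some methods keep only a low-rank factor between samples, while others aggregate whole matrices. We determine how much is lost by keeping little. Our model has $N$ nodes in two symmetric communities, independent Markov labels with one-step correlation $\theta$, and conditionally independent entries with signal-to-noise ratio $\rho$ per snapshot. The effective degree $d$ tends to infinity. For $\rho\le1$, we prove that the best asymptotic accuracy of any algorithm carrying $o(Nd)$ bits between snapshots is the largest root of a scalar equation, even when computation is unlimited. A polynomial-time filter with $O(N)$ bits comes arbitrarily close to this accuracy after $O(\log N)$ snapshots. The root is positive exactly when $\rho>1-\theta^2$. If past matrices may be stored, the threshold drops to $(1-\theta^2)/(1+\theta^2)$.

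## 1 Introduction

SymNMF clusters $N$ objects by fitting $\mathbf X\mathbf X^T$, with $\mathbf X\ge0$ of size $N\times K$, to a similarity matrix. Lu, Hong and Wang [1] studied the case in which random similarity matrices arrive one at a time. Their mini-batch rule retains only $N\times K$ matrices between iterations. Their aggregate rules also retain $N\times N$ averages. They gave stationarity guarantees for identically distributed samples, and observed in experiments that weighted aggregation follows a changing community structure more accurately than the mini-batch rule.

This observation raises a question about all algorithms. Does the matrix of past observations have to be kept, or could a better update of a small state do as well? A small state need not be a factor. It could hold sketches, sampled edges, posterior samples, or any other function of the past.

We answer the question for two drifting communities. Let $\rho$ be the signal-to-noise ratio of one snapshot, $\theta$ the persistence of the labels, and $d\to\infty$ the effective degree. In a block model, $Nd$ is the order of the number of edges in a snapshot. We find that tracking requires

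$$\rho>1-\theta^2\quad\text{with }o(Nd)\text{ bits},\qquad\text{whereas}\qquad \rho>\frac{1-\theta^2}{1+\theta^2}\quad\text{suffices with stored snapshots}.$$

For slow drift, discarding the past matrices nearly doubles the signal that is needed.

**Related Works.** Ghasemian et al. [2] predicted the threshold $(1-\theta^2)/(1+\theta^2)$ for dynamic block models by the cavity method. Exact information limits at diverging degree are known for one snapshot [3] and for a fixed number of jointly observed snapshots [4]. Consistent recovery by temporal smoothing is studied in [5, 6]. None of these works limits memory. Memory-efficient algorithms for static communities are given in [7].

Passing a product approximation of the posterior forward in time is an old idea [8]. The closest work is by Manoel et al. [9], who combine it with message passing and analyze the resulting scheme. There the product form of the stored information is imposed. Message passing is also known to be optimal among first-order methods with a bounded number of iterations [10]. Lower bounds against arbitrary memory-limited algorithms, such as [11, 12], give orders of magnitude. We are not aware of an earlier exact threshold or accuracy formula against all such algorithms in a low-rank matrix model.

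**Contributions of This Paper.** The following results hold under assumptions A1–A3 below.

- For $\rho\le1$, we prove a compression inequality. It quantifies the information in a snapshot that every $o(Nd)$-bit summary loses, whatever side information is available.
- For $\rho\le1$, where one snapshot alone gives vanishing accuracy, we determine the optimal accuracy of $o(Nd)$-bit trackers. A filter that stores $O(N)$ bits approaches it without any initial knowledge of the labels.
- We prove the threshold predicted in [2] for online tracking at diverging degree, uniformly in time. Between the two thresholds, tracking is possible in polynomial time, yet impossible with $o(Nd)$ bits.

The proofs follow the references, in the supplemental materials.

## 2 Memory-Limited Tracking for Stochastic SymNMF

### 2.1 Main Assumptions

The labels at time $t$ are $\sigma^t\in\{\pm1\}^N$. The snapshot at time $t\ge1$ is a symmetric matrix $\mathbf Z^t$. The constants $\theta\in(0,1)$ and $\rho>0$ are fixed, and the model is known.

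- A1) Markov drift: $\sigma^0$ is uniform, and at every step each label flips independently with probability $(1-\theta)/2$.
- A2) Independent similarities: given all labels, the entries $Z^t_{ij}$, $i<j$, are independent with law
$$\big(1+\sigma_i^t\sigma_j^t\,g(z)\big)\,Q(dz),\qquad \int g\,dQ=0,\qquad N\!\int g^2dQ=\rho,\qquad |g|\le\lambda\le1 .$$
- A3) Diverging degree: $d:=\rho/\lambda^2\to\infty$ as $N\to\infty$.

Here $Q$, $g$ and $\lambda$ depend on $N$, and necessarily $d\le N$. Any pair of within-community and between-community laws can be written as $(1\pm g)Q$, with $Q$ their average. We write $g^t_{ij}=g(Z^t_{ij})$, so that

$$\mathbb E[g^t_{ij}\mid\sigma^t]=\frac\rho N\sigma^t_i\sigma^t_j,\qquad \mathbb E[(g^t_{ij})^2\mid\sigma^t]=\frac\rho N(1+O(\lambda)).\tag{1}$$

### 2.2 The Problem Formulation

An *$S$-bit tracker* has a state $M_t$ with at most $2^S$ values, starting from a constant. It computes $M_t$ and an estimate $x^t\in\mathbb R^N$ as arbitrary functions of $t$, $M_{t-1}$, $\mathbf Z^t$ and an independent random seed $\omega$. Only the memory carried between snapshots is charged. Its accuracy is

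$$\alpha_t=\mathbb E\,\frac{\langle x^t,\sigma^t\rangle^2}{N\|x^t\|^2}\qquad(0/0:=0).$$

The answer is expressed through a problem with one node. Define the Gaussian channel

$$\Gamma_\gamma(s)=\gamma s+\sqrt\gamma\,z,$$

where $z$ is fresh standard Gaussian noise. It acts coordinatewise on vectors. Let $(s_t)_{t\in\mathbb Z}$ be one stationary label chain, and set

$$F(\gamma)=\mathbb E\Big[\mathbb E\big[s_0\mid\Gamma_\gamma(s_t),\,t\le0\big]^2\Big],\qquad q^*=\max\{q\in[0,1]:q=F(\rho q)\}.\tag{2}$$

### 2.3 The Framework of the Tracker

The tracker has two parts. An amplifier creates a small correlation with the labels, and a filter raises it to the optimal value.

**The Amplifier.** Its parameters are a block length $L$, a depth $\ell$ and a mesh $\mu\le1/2$. It holds a vector $x$, initially zero. After a block of snapshots, numbered $1,\dots,L$, it computes

$$y_i=\sum_{k=0}^{\ell}\ \sum_{\substack{i_0,\dots,i_k\text{ distinct}\\ i_k=i}}\ \sum_{\mathbf t\in[L]^k}w(\mathbf t)\,x_{i_0}\prod_{j=1}^k g^{t_j}_{i_{j-1}i_j},\qquad w(\mathbf t)=\prod_{j=0}^k\theta^{|t_{j+1}-t_j|},\tag{3}$$

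where $t_0=0$ and $t_{k+1}=L$. Let $u=\sqrt N y/\|y\|$, with $u=0$ if $y=0$. The new $x$ is obtained by rounding each $u_i$ independently and without bias to a neighboring multiple of $\mu$, and then adding an independent uniform $\pm\mu$. Thus $x\in\mu\mathbb Z^N$ and $\|x\|\le(1+2\mu)\sqrt N$, so $x$ takes $O(N)$ bits.

**The Filter.** It holds a vector $b\in[-1,1]^N$. On a new snapshot it sets $f_i=\operatorname{atanh}(\theta b_i)$ and computes, for sets $A$ not containing $i$,

$$h^0_{i,A}=f_i,\qquad h^{k+1}_{i,A}=f_i+\sum_{j\notin A\cup\{i\}}g_{ij}\tanh h^k_{j,A\cup\{i\}}.\tag{4}$$

The new $b_i$ is $\tanh h^k_{i,\emptyset}$ for a chosen depth $k$, rounded to a chosen finite grid.

### 2.4 Implementation of the Tracker

The filter needs a starting vector of known quality. We obtain one from $x$ and a fresh snapshot, using two constants $R$ and $a$.

**Calibration.** Clip $x$ to $[-R,R]^N$ and draw independent signs $v_i$ whose means are the clipped values divided by $R$. Compute $\hat o=\big|\frac2{\rho N}\sum_{i<j}v_iv_jg_{ij}\big|^{1/2}$. Multiply each $v_i$ by an independent sign of mean $\min(1,a/\hat o)$, and return $b=av$.

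**Algorithm 1** Tracking with $O(N)$ bits

```
Input: amplifier parameters with L = 1; constants R, a, T;
       a depth and a grid for each of T filter steps
for t = 1, 2, ... do
    Advance every running filter by (4)
    Output and discard the filter that has made T steps (output 0 if none has)
    Start a new filter by calibrating x on the current snapshot
    Update x by the amplifier
end for
```

All parameters are independent of $N$, so each iteration takes polynomial time.

## 3 Performance Analysis

The analysis follows the information that the state holds about the current labels. Drift multiplies this information by at most $\theta^2$. A snapshot can supply about $\rho N/4$ nats, so a direct count does not rule out tracking. The key point is that a small state must lose most of this supply unless the labels are already partly known.

Throughout, $c$ denotes an absolute constant that may change from line to line, and information is measured in nats.

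**Lemma 1 (compression inequality).** *Let $\rho\le1$ and $\varepsilon=\big(\frac{S+N}{Nd}\big)^{1/4}\le\frac12$. Let $\sigma$ be any random sign vector, $\mathbf Z$ a snapshot drawn from it as in A2, and $U$ any variable independent of $\mathbf Z$ given $\sigma$. There is $\gamma\in[0,\varepsilon]$ for which the following holds. Put*

$$U'=(U,\Gamma_\gamma(\sigma)),\qquad m=\mathbb E[\sigma\mid U',\mathbf Z],\qquad q=\mathbb E\|m\|^2/N,$$

*and let $\bar m$ be $m$ rounded toward zero to multiples of $\varepsilon$.*

1. *Every estimate based on $(U,\mathbf Z)$ has accuracy at most $q+\varepsilon$.*
2. *If $M$ is a function of $(U,\mathbf Z)$ with at most $2^S$ values and $V=(U',M,\bar m)$, then*
$$I(\sigma;\mathbf Z\mid V)\ge N\Big[\frac\rho4(1-q)^2-c\varepsilon\Big].$$

**Theoretical Results.** The first consequence holds at every size and for an unbounded horizon.

**Theorem 1.** *Assume A1, A2 and $\rho\le1-\theta^2$. For every $S$-bit tracker, $\alpha=\sup_t\alpha_t$ satisfies*

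$$(1-\theta^2-\rho)\,\alpha+\rho\,\alpha^2\le c\Big(\frac{S+N}{Nd}\Big)^{1/4}.$$

Under A3, any fixed positive accuracy in this range therefore needs $\Omega(Nd)$ bits. The main theorem gives the exact accuracy on both sides of the threshold.

**Theorem 2.** *Assume A1–A3 and $\rho\le1$. Then $q^*>0$ if and only if $\rho>1-\theta^2$, and the following statements hold.*

1. *Every sequence of trackers with $S=o(Nd)$ has $\limsup_{N\to\infty}\sup_t\alpha_t\le q^*$.*
2. *For every $\eta>0$ there are parameters for Algorithm 1 and a constant $c_1$ such that $\alpha_t\ge q^*-\eta$ for all large $N$ and all $t\ge c_1\log N$. The algorithm carries $O(N)$ bits.*

The constants and the exponent of the running time in part 2 depend on $\rho,\theta,\eta$. The theorem shows that the optimal accuracy does not improve anywhere between $O(N)$ and $o(Nd)$ bits. Storing whole snapshots does change the threshold.

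**Theorem 3.** *Assume A1–A3, and let $\rho_0=(1-\theta^2)/(1+\theta^2)$.*

1. *If $\rho<\rho_0$, every tracker, with any amount of memory, has $\sup_t\alpha_t=O(N^{-1/2})$.*
2. *If $\rho>\rho_0$, there are $L,\ell,\mu$ and $c_1,c_2>0$ such that the amplifier, outputting its latest $x$, has $\alpha_t\ge c_2$ for all large $N$ and all $t\ge c_1\log N$. It stores at most $L$ snapshots and $O(N)$ further bits.*

Theorem 3 supplies the comparison. Its threshold is the one predicted in [2], and its proof adapts known methods.

## 4 Consequences for the Block Model

Suppose edges appear with probability $p(1+\lambda)$ within communities and $p(1-\lambda)$ between them, where $p\le1/2$. Then A2 holds with $d=Np/(1-p)$ and $\rho=d\lambda^2$. Off the diagonal,

$$\mathbb E[\mathbf Z^t\mid\sigma^t]=\mathbf X\mathbf X^T,\qquad \mathbf X=\sqrt{p/2}\,\big[\mathbf 1+\sqrt\lambda\,\sigma^t,\ \ \mathbf 1-\sqrt\lambda\,\sigma^t\big]\ge0 .$$

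This is stochastic SymNMF with a moving rank-two factor.

Consider a method that keeps a fixed number of $N\times K$ matrices, with $O(\log N)$ bits per entry. If $d\gg K\log N$ and $\rho\le1$, its accuracy is asymptotically at most $q^*$, regardless of its penalties, step sizes or inner solvers.

A snapshot has at most $2Nd$ edges except with probability $e^{-\Omega(N)}$. Hence $O(Nd\log(2N/d))$ bits suffice in Theorem 3 (see Section F). For constant $p$ and $\rho_0<\rho\le1-\theta^2$, the memory needed for tracking is thus $\Theta(N^2)$. For $\rho>1-\theta^2$, $O(N)$ bits suffice. At $\theta=0.9$, the two thresholds are about $0.105$ and $0.19$.

## 5 Conclusion

For two symmetric drifting communities with diverging degree and $\rho\le1$, product-form filtering is asymptotically optimal among all $o(Nd)$-bit trackers. Keeping past matrices lowers the threshold by the factor $1+\theta^2$. We do not determine the accuracy for $\rho>1$ or for memory of order $Nd$. We also do not claim that the weighted average of [1] attains the lower threshold.

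# Supplemental Materials

We use two standard facts. First, let $m$ and $C$ be the posterior mean and covariance of a sign vector $\sigma$ given $(U,\Gamma_\gamma(\sigma))$. Then [13, 14]

$$\frac{d}{d\gamma}I(\sigma;\Gamma_\gamma(\sigma)\mid U)=\tfrac12\mathbb E\,(N-\|m\|^2),\qquad \frac d{d\gamma}\mathbb E\|m\|^2=\mathbb E\|C\|_F^2.\tag{5}$$

Second, under A1, if $V$ is independent of $\sigma^t$ given $\sigma^{t-1}$, then [15]

$$I(\sigma^t;V)\le\theta^2I(\sigma^{t-1};V).\tag{6}$$

The letter $e$ denotes a pair $i<j$, and $Q^\otimes$ is the product law over all pairs.

## A Proof of Lemma 1

We couple $\mathbf Z$ to a matrix $\mathbf Z'$ that is pure noise given $V$, and show that $\mathbf Z'$ still carries information about $\sigma$. Step 1 is Eldan's covariance reduction, in the form of [14], and Step 2 is Marton's coupling [16]. The combination is in the spirit of Talagrand's lower-tail bound for spin-glass partition functions.

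Note that $\lambda\le d^{-1/2}\le\varepsilon^2$ and $1/N\le\varepsilon^4$.

**Step 1: small covariance.** Let $C=\operatorname{Cov}(\sigma\mid U',\mathbf Z)$. By (5) and $\|m\|^2\le N$, some $\gamma\in[0,\varepsilon]$ gives

$$\mathbb E\|C\|_F^2\le N/\varepsilon.\tag{7}$$

A unit vector $x$ determined by $(U,\mathbf Z)$ satisfies $\mathbb E[\langle x,\sigma\rangle^2\mid U',\mathbf Z]\le\|m\|^2+\|C\|_F$. Since $(N\varepsilon)^{-1/2}\le\varepsilon$, part 1 follows. By Cauchy–Schwarz we also have $\sum_e\mathbb E|C_e|\le\varepsilon N^2$.

**Step 2: the coupling.** By the chain rule and convexity of relative entropy,

$$\begin{aligned}\Lambda:=\mathbb E\,\mathrm{KL}(P_{\mathbf Z|V}\|Q^\otimes)&\le H(M,\bar m)+\mathbb E\,\mathrm{KL}(P_{\mathbf Z|\sigma}\|Q^\otimes)\\&\le S+N\log(3/\varepsilon)+\rho N/2\le c(S+N)/\varepsilon .\end{aligned}$$

Order the pairs, and let $p_e$ be the density, relative to $Q$, of $Z_e$ given $V$ and the earlier entries. Using fresh randomness, set $Z'_e=Z_e$ with probability $\min(1,1/p_e(Z_e))$. Otherwise draw $Z'_e$ from the normalization of $(1-p_e)_+Q$.

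Given $V$ and the earlier entries of both matrices, $Z'_e$ has law $Q$. So $\mathbf Z'$ has law $Q^\otimes$ given $V$. It is also independent of $\sigma$ given $(U',\mathbf Z)$. For all $p>0$ we have $p(1-1/p)_+^2\le2(p\log p-p+1)$, so the chain rule gives

$$\sum_e\mathbb E\big[\mathbb P(Z'_e\ne Z_e\mid V,\mathbf Z)^2\big]\le2\Lambda .$$

Since $C$ is determined by $(V,\mathbf Z)$, Cauchy–Schwarz and (7) yield

$$\Big|\sum_e\mathbb E\,C_e\big(g(Z_e)-g(Z'_e)\big)\Big|\le2\lambda\sqrt{N\Lambda/\varepsilon}\le c\varepsilon N.\tag{8}$$

**Step 3: one entry.** Put $v_i=1-m_i^2$. Fix $e=\{i,j\}$ and condition on $U'$ and all other entries. Let $u_i,u_j,u_e$ be the conditional means of $\sigma_i,\sigma_j,\sigma_i\sigma_j$, and let $k=u_e-u_iu_j$. The entry $Z_e$ has density $1+u_eg$. With $g=g(Z_e)$, Bayes' rule gives

$$m_i=\frac{u_i+u_jg}{1+u_eg},\qquad C_e=\frac{k(1+g^2)+g(1+u_e^2-u_i^2-u_j^2)}{(1+u_eg)^2}.$$

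Expand in $g$ and use $\int g\,dQ=0$. The conditional mean of $C_eg$ is

$$\frac\rho N\big[(1-u_i^2)(1-u_j^2)+u_iu_jk+O(\lambda)\big].$$

The numbers $u_i,u_j,k$ differ from $m_i,m_j,C_e$ by $O(\lambda)$. Summing over $e$ gives

$$\sum_e\mathbb E\,C_e\,g(Z_e)=\frac\rho N\sum_e\mathbb E\,v_iv_j+O(\varepsilon N).\tag{9}$$

**Step 4: the information in $\mathbf Z'$.** Let $a_e=(\sigma_i-\bar m_i)(\sigma_j-\bar m_j)$. This is a function of $(\sigma,V)$ with $|a_e|\le4$. For $|a|\le4$,

$$\psi(a):=\log\int e^{ag}dQ\le\frac{\rho a^2}{2N}e^{4\lambda}.$$

Data processing and the Donsker–Varadhan inequality give

$$I(\sigma;\mathbf Z\mid V)\ge\mathbb E\,\mathrm{KL}(P_{\mathbf Z'|\sigma,V}\|Q^\otimes)\ge\sum_e\mathbb E\big[a_eg(Z'_e)-\psi(a_e)\big].\tag{10}$$

With $\delta=m-\bar m$, we have $\mathbb E[a_e\mid U',\mathbf Z,\mathbf Z']=C_e+\delta_i\delta_j$. A multilinear form attains its extremes over a cube at vertices. The exponential moment bound over these vertices gives

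$$\mathbb E\Big|\sum_e\delta_i\delta_jg(Z'_e)\Big|\le\varepsilon^2\Big[(N+1)\log2+\tbinom N2\max_\pm\psi(\pm1)\Big]\le c\varepsilon^2N.$$

Next, $(\sigma_i-m_i)^2=v_i-2m_i(\sigma_i-m_i)$. Hence $\mathbb Ea_e^2=\mathbb E[v_iv_j+4m_im_jC_e]+O(\varepsilon)$. Substituting these estimates, (8) and (9) into (10),

$$I(\sigma;\mathbf Z\mid V)\ge\frac\rho{2N}\sum_e\mathbb E\,v_iv_j-c\varepsilon N .$$

Finally, $2\sum_e\mathbb Ev_iv_j\ge\mathbb E(\sum_iv_i)^2-N\ge N^2(1-q)^2-N$. ∎

## B Proof of Theorem 1

We may assume $\varepsilon\le1/2$, since otherwise the claim is trivial. Put $V_0=\omega$. At time $t$, apply Lemma 1 to $\sigma^t$, $\mathbf Z^t$, $U=V_{t-1}$ and $M=M_t$. Denote the resulting $V$ and $q$ by $V_t$ and $\hat q_t$. Since $V_t$ contains $U'$ and is a function of $(U',\mathbf Z^t)$,

$$I(\sigma^t;V_t)=I(\sigma^t;U')+I(\sigma^t;\mathbf Z^t\mid U')-I(\sigma^t;\mathbf Z^t\mid V_t).\tag{11}$$

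Let $J_t=I(\sigma^t;V_t)/N$, so that $J_0=0$ and $J_t\le\log2$. By (5) and (6), the first term on the right is at most $N(\theta^2J_{t-1}+\varepsilon/2)$. The second is at most $\mathbb E\,\mathrm{KL}(P_{\mathbf Z|\sigma}\|Q^\otimes)\le\frac{\rho N}4(1+c\lambda)$. Lemma 1 bounds the third, and we obtain

$$J_t\le\theta^2J_{t-1}+\frac\rho4(2\hat q_t-\hat q_t^2)+c\varepsilon .$$

The vector $n^t=\mathbb E[\sigma^t\mid V_t]=\mathbb E[m\mid V_t]$ is within $2\varepsilon$ of $m$ in every coordinate, because $V_t$ contains $\bar m$. Independence of the labels and Pinsker's inequality give

$$J_t\ge\frac1N\sum_iI(\sigma_i^t;V_t)\ge\frac{\mathbb E\|n^t\|^2}{2N}\ge\frac{\hat q_t}2-2\varepsilon .$$

Take suprema over $t$ in both displays, noting that $2q-q^2$ increases on $[0,1]$. With $\bar q=\sup_t\hat q_t$, this gives

$$2(1-\theta^2-\rho)\bar q+\rho\bar q^2\le c\varepsilon.$$

Part 1 of Lemma 1 gives $\alpha\le\bar q+\varepsilon$. ∎

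## C The Scalar Recursion

Let $\rho\le1$ and $a\in(0,1]$. Observe $s_0$ multiplied by an independent sign of mean $a$. Let $\beta_0$ be the posterior mean of $s_0$, and put $q_0=a^2$. Recursively define

$$\beta_t(\gamma)=\tanh\big(\operatorname{atanh}(\theta\beta_{t-1})+\Gamma_\gamma(s_t)\big),\qquad\Psi_t(\gamma)=\mathbb E\beta_t(\gamma)^2,$$

$$q_t=\Psi_t(\rho q_t),\qquad\beta_t=\beta_t(\rho q_t).$$

Each $\beta_t(\gamma)$ is a posterior mean of $s_t$, so also $\Psi_t(\gamma)=\mathbb E\,s_t\beta_t(\gamma)$. By (5),

$$0\le\Psi_t'\le1-\Psi_t(0)=1-\theta^2q_{t-1}<1.$$

Thus $q_t$ is the unique fixed point of a contraction, and it is positive.

**Lemma 2.** *We have $q^*>0$ if and only if $\rho>1-\theta^2$. For every $a\in(0,1]$, $q_t\to q^*$.*

*Proof.* Let $F_L(\gamma_1,\dots,\gamma_L)$ be the mean square of $\mathbb E[s_L\mid\Gamma_{\gamma_u}(s_u),\,1\le u\le L]$. It is continuous and nondecreasing in each argument. The map $h\mapsto\operatorname{atanh}(\theta\tanh h)$ is bounded and $\theta$-Lipschitz. So observations more than $L$ steps old change a posterior mean by $O(\theta^L)$. Consequently $F$ is continuous, and

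$$0\le F(\gamma)-F_L(\gamma,\dots,\gamma)\le O(\theta^L),\qquad 0\le q_t-F_L(\rho q_{t-L+1},\dots,\rho q_t)\le O(\theta^L).\tag{12}$$

*The threshold.* Expanding the posterior mean at $\gamma=0$ gives

$$F_L(\gamma,\dots,\gamma)=\gamma\sum_{u=0}^{L-1}\theta^{2u}+o(\gamma).$$

Applying (5) to the latest observation gives $F(\gamma)<\theta^2F(\gamma)+\gamma$ for $\gamma>0$. These two facts prove the first claim.

*The ratio $F(\gamma)/\gamma$ strictly decreases.* We use the tree comparison of [17] in the manner of [18]. For channels with a uniform sign as input, write $A\preceq B$ if $A$ can be simulated from $B$. This is equivalent to convex order of the posterior means [19], so it passes to limits in law. For $\phi\in(0,1)$, let $D_\phi A$ multiply the input by a sign of mean $\phi$ before applying $A$. Let $A\otimes B$ apply both channels independently. For symmetric channels,

$$D_\phi(A\otimes B)\preceq D_\phi A\otimes D_\phi B.\tag{13}$$

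To prove this, condition on the absolute log-likelihood ratios of $A$ and $B$. They become binary symmetric channels, say with correlations $r_1\ge r_2>0$; the case $r_2=0$ is trivial. Both sides of (13) give two bits with the same conditional means. The mean of their product is $r_1r_2$ on the left and $\phi^2r_1r_2$ on the right. On the right, replace the second bit by the first times a sign of mean $r_2/r_1$. This preserves the means and raises the product moment to $r_2/r_1\ge r_1r_2$. Doing so with a suitable probability matches all three moments, and hence the law.

Now $\Gamma_\gamma$ is equivalent to $\Gamma_{\gamma/n}^{\otimes n}$. By (13) and the central limit theorem for log-likelihood ratios, $D_\phi\Gamma_\gamma\preceq\Gamma_{\phi^2\gamma}$. Define $W^L_\gamma=D_\theta W^{L-1}_\gamma\otimes\Gamma_\gamma$, with $W^0_\gamma$ trivial. Induction gives

$$D_\phi W^L_\gamma\preceq D_\theta W^{L-1}_{\phi^2\gamma}\otimes D_\phi\Gamma_\gamma\preceq W^L_{\phi^2\gamma}.$$

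Letting $L\to\infty$ shows that $\phi^2F(\gamma)\le F(\phi^2\gamma)$. Equality would force the posterior means in the last comparison to coincide. That is impossible for $\gamma>0$, because the middle channel has a bounded log-likelihood ratio and the right one does not.

*Convergence.* It follows that $F(\rho q)>q$ on $(0,q^*)$ and $F(\rho q)<q$ on $(q^*,1]$. By (12), $q^+=\limsup q_t$ satisfies $q^+\le F(\rho q^+)$, and $q^-=\liminf q_t$ satisfies $q^-\ge F(\rho q^-)$. It remains to show that $q^->0$ when $\rho>1-\theta^2$.

Choose $L$ and $\delta>0$ with $F_L(\rho q,\dots,\rho q)>q$ on $(0,\delta)$. If $t>L$ and $q_t<\delta$ were a running minimum, (12) would give $q_t>q_t$. So $\inf_tq_t\ge\min(\delta,q_0,\dots,q_L)>0$. ∎

## D Analysis of the Filter

Let $\nu_t$ be the law of $s_t\beta_t$, and $\hat\nu_t$ the empirical law of $(\sigma_i^tb_i^t)_{i\le N}$. Distances between laws are Wasserstein distances on $[-1,1]$. The next lemma is a state evolution statement of the kind proved in [20]. The excluded sets in (4) allow a short direct proof.

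**Lemma 3.** *Fix $a$, $T$ and $\eta>0$. There are depths, grids and $\eta'>0$ with the following property for all large $N$. From any $(\sigma^0,b^0)$ with $\hat\nu_0$ within $\eta'$ of $\nu_0$, with probability at least $1-\eta$, $\hat\nu_t$ is within $\eta$ of $\nu_t$ for every $t\le T$.*

*Proof.* Consider step $t$ and any deterministic sequence of inputs with $\hat\nu_{t-1}\to\nu_{t-1}$. Write $\sigma=\sigma^t$. By the law of large numbers for the flips, the empirical law of $\sigma_if_i$ tends to the law of $\xi=s_t\operatorname{atanh}(\theta\beta_{t-1})$. Condition on $\sigma$.

The variable $h^k_{i,A}$ uses no entry incident to $A$. For $l\notin A\cup\{i\}$ we claim that

$$\mathbb E\big(h^k_{i,A}-h^k_{i,A\cup\{l\}}\big)^2=O_k(1/N).\tag{14}$$

The difference consists of one term bounded by $|g_{il}|$ and a sum $\sum_jg_{ij}\Delta_j$. The $\Delta_j$ are bounded by differences of the same type at depth $k-1$, and they are independent of row $i$. By (1), the sum has second moment $O(\max_j\mathbb E\Delta_j^2)$. This proves (14) by induction.

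Set $\gamma_0=0$ and $\gamma_{k+1}=\rho\Psi_t(\gamma_k)$. We show by induction that the empirical law of $\sigma_ih^k_{i,A}$ tends in probability to the law of $\xi+\gamma_k+\sqrt{\gamma_k}z$, uniformly over sets $A$ of bounded size.

For $i\ne l$, (14) lets us replace $(h^{k+1}_{i,A},h^{k+1}_{l,A})$ by $(h^{k+1}_{i,A\cup\{l\}},h^{k+1}_{l,A\cup\{i\}})$. Condition on the entries outside rows $i$ and $l$. The two sums in (4) are then independent, with independent summands bounded by $\lambda\to0$. Multiply them by $\sigma_i$ and $\sigma_l$ respectively. By (1) and the induction hypothesis, their means and variances tend to $\gamma_{k+1}$. Lindeberg's theorem gives independent Gaussian limits, uniformly in $i$ and $l$. Chebyshev's inequality then gives convergence of the empirical law.

Since $\gamma_k\to\rho q_t$, a fixed depth and grid bring $\hat\nu_t$ within any given tolerance of $\nu_t$, with probability tending to one. This holds for every input sequence converging to $\nu_{t-1}$. Arguing by contradiction, it therefore holds, with any prescribed failure probability, for all large $N$ and all inputs in some neighborhood of $\nu_{t-1}$. Choose these neighborhoods backward from $t=T$. ∎

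## E Proof of Theorem 2, Part 1

We need the interpolation bound of [21] for our channel and an arbitrary prior.

**Lemma 4.** *For $\sigma,U,\mathbf Z$ as in Lemma 1 and any $r\in[0,1]$,*

$$I(\sigma;\mathbf Z\mid U)\le I(\sigma;\Gamma_{\rho r}(\sigma)\mid U)+N\Big[\frac\rho4(1-r)^2+c\lambda\Big].$$

*Proof.* Reveal each entry independently with probability $u$, together with $\Gamma_{\rho r(1-u)}(\sigma)$. Let $J(u)$ be the information that these give about $\sigma$ conditionally on $U$. Let $m$ and $C$ be the posterior moments, and put $P=\|m\|^2/N$.

If $\sigma_i\sigma_j$ has conditional mean $k$ without entry $e$, that entry carries information $\frac\rho{2N}(1-k^2+O(\lambda))$. Also $k=m_im_j+C_e+O(\lambda)$, and $\|mm^T+C\|_F^2\ge\|m\|^4$. With (5), this gives

$$\frac{J'(u)}N\le\frac\rho4\mathbb E\big[1-P^2-2r(1-P)\big]+c\lambda=\frac\rho4\mathbb E\big[(1-r)^2-(P-r)^2\big]+c\lambda .$$

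Integrate over $u\in[0,1]$. ∎

Fix $T$ and, for each $N$, an arbitrary target time. Renumber time so that the target is $T$. If necessary, extend the stationary model backward by snapshots that the tracker ignores. Let $V_0=(\sigma^0,M_0,\omega)$.

Run the filter from $b^0=\sigma^0$, which corresponds to $a=1$. Let its tolerance tend to zero slowly with $N$. By Lemma 3 and A3, we can arrange that $\hat\nu_t\to\nu_t$ in probability for $t\le T$, while $b^t$ takes $o(Nd)$ bits. Build $V_t$ as in Section B, now with $M=(M_t,b^t)$. Then $\varepsilon\to0$.

Write $\operatorname{ent}(x)$ for the entropy of a sign with mean $x$, and $n^t=\mathbb E[\sigma^t\mid V_t]$. We prove by induction that

$$\sum_i\mathbb E\operatorname{ent}(n_i^t)-H(\sigma^t\mid V_t)=o(N),\qquad\mathbb E\|n^t-b^t\|^2=o(N).\tag{15}$$

Thus the posterior given all the stored information is nearly the product law held by the filter. Both quantities vanish at $t=0$. For the inductive step put

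$$H^-=\mathbb E\operatorname{ent}(\theta\beta_{t-1}),\qquad H^+=\mathbb E\operatorname{ent}(\beta_t),\qquad\Delta=\hat q_t-q_t .$$

Since $b^t$ is a function of $(U',\mathbf Z^t)$,

$$\frac{\mathbb E\|m-b^t\|^2}N=\hat q_t-\frac{2\mathbb E\langle\sigma^t,b^t\rangle}N+\frac{\mathbb E\|b^t\|^2}N=\Delta+o(1).\tag{16}$$

In particular, $\Delta\ge-o(1)$.

**A lower bound on the entropy.** The first quantity in (15) is the mean relative entropy from the posterior to the product of its marginals. Independent flips cannot increase it. So (15) at time $t-1$ gives $H(\sigma^t\mid V_{t-1})=NH^-+o(N)$. The same holds given $U'$, because the extra Gaussian observation carries at most $\varepsilon N/2$ nats.

The channel $\Gamma$ is memoryless, so

$$I(\sigma^t;\Gamma_{\rho q_t}(\sigma^t)\mid U')\le\sum_iI(\sigma^t_i;\Gamma_{\rho q_t}(\sigma_i^t)\mid V_{t-1})=N(H^--H^+)+o(N).$$

The equality holds because each summand is the mean of a fixed continuous even function of $\theta n_i^{t-1}$. Now apply (11), Lemma 4 with $r=q_t$, and Lemma 1:

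$$\begin{aligned}\frac{H(\sigma^t\mid V_t)}N&\ge H^+-\frac\rho4\big[(1-q_t)^2-(1-\hat q_t)^2\big]-o(1)\\&\ge H^+-\frac\rho2(1-q_t)\Delta-o(1).\end{aligned}\tag{17}$$

**An upper bound on the entropy.** For $\phi\in(0,1)$, Pinsker's inequality gives

$$\operatorname{ent}(m_i)+\tfrac12(m_i-\phi b_i^t)^2\le\mathbb E\Big[-\log\frac{1+\phi\,\sigma_i^tb_i^t}2\ \Big|\ U',\mathbf Z^t\Big].$$

Take expectations and average over $i$. Let $N\to\infty$ and then $\phi\uparrow1$. The right side tends to $H^+$. Using (16) and $\|n^t-m\|_\infty\le2\varepsilon$, we obtain

$$\frac{H(\sigma^t\mid V_t)}N\le\frac1N\sum_i\mathbb E\operatorname{ent}(n_i^t)\le H^+-\frac\Delta2+o(1).\tag{18}$$

Since $\rho(1-q_t)<1$, (17) and (18) force $\Delta\to0$. Then (16)–(18) give (15) at time $t$.

By part 1 of Lemma 1, the accuracy at the target time is at most $q_T+o(1)$. The target times were arbitrary, so $\limsup_N\sup_t\alpha_t\le q_T$. Let $T\to\infty$ and apply Lemma 2. ∎

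## F Proofs of Theorem 2, Part 2, and Theorem 3, Part 2

Sums over self-avoiding paths are a standard tool for block models [22]. Here the paths have constant length, because every block brings fresh data. Define the gain

$$\mathcal G=\sum_{k=0}^\ell\rho^k\sum_{\mathbf t\in[L]^k}w(\mathbf t)^2.$$

**Lemma 5.** *Suppose $\mathcal G>B:=(1+2\mu)^2$. There are constants $c_1,c_3$ such that the following holds for every $a_0>0$ and all large $N$. At the end of any block with $t\ge c_1\log N$,*

$$\mathbb P\big(|\langle x,\sigma^t\rangle|<a_0N\big)\le c_3a_0^2 .$$

*Proof.* Condition on $(\sigma^0,x)$ at the start of a block, and put $o=\langle x,\sigma^0\rangle/N$. Recall that $\|x\|^2\le BN$. We first show that

$$\begin{gathered}\mathbb E\langle y,\sigma^L\rangle=\mathcal GoN\,(1+O(1/N)),\qquad\operatorname{Var}\langle y,\sigma^L\rangle=O(N),\\ \mathbb E\|y\|^2\le N\big(B\mathcal G+O(o^2+\lambda+1/N)\big).\end{gathered}\tag{19}$$

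Multiply $x_i$, $y_i$ and $\sigma_i^t$ by $\sigma_i^0$, and $g^t_{ij}$ by $\sigma_i^0\sigma_j^0$. This preserves (1) and (3), and makes the labels independent chains started at $+1$. For a path with times $\mathbf t$, the product of its edge variables and $\sigma_i^L$ has mean $(\rho/N)^kw(\mathbf t)$. This gives the first formula.

For the other two, group pairs of paths by *shape*, meaning their times and their pattern of common vertices. There are boundedly many shapes. Suppose the union of the two paths has $n_v$ vertices and $n_e$ edges, where the same pair at different times counts as parallel edges. By (1) and $\|x\|^2\le BN$, the shape contributes $O(N^{n_v-n_e})$. Vertex-disjoint paths are independent, and a connected union has $n_v\le n_e+1$. This proves the variance bound.

In $\|y\|^2$ the two paths end at the same vertex, so only tree shapes contribute more than $O(1)$. Identical paths contribute at most $NB\mathcal G(1+O(\lambda))$. In any other tree shape the starting vertices differ. The product of the edge variables then has mean $(\rho/N)^{n_e}(k+O(\lambda))$, where $|k|\le1$ depends only on the shape. Since $\sum_{i\ne j}x_ix_j=o^2N^2-\|x\|^2$, such a shape contributes $O(o^2N+\lambda N+1)$. This proves (19).

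Next put $A=No^2$ and $D=\langle u,\sigma^L\rangle^2/N$, and let $A'$ be the value of $A$ after the block. Take a small constant $\delta>0$ and then a large constant $K_0$.

Suppose $A\ge K_0$. By Chebyshev's inequality, $|\langle y,\sigma^L\rangle|\ge(1-\delta)\mathcal G|o|N$ except with probability $O(1/(\delta^2A))$. Hence

$$\mathbb E\frac1{D\vee K_0}\le\frac1A\left[\frac{B\mathcal G+O(o^2+\lambda+1/N)}{(1-\delta)^2\mathcal G^2}+O\Big(\frac1{\delta^2K_0}\Big)\right].$$

Rounding and the added signs change $\langle u,\sigma^L\rangle$ by a centered variable of variance at most $N$. Chebyshev's inequality again gives

$$\mathbb E\Big[\frac1{A'\vee K_0}\ \Big|\ D\Big]\le\frac{(1-\delta)^{-2}+(\delta^2K_0)^{-1}}{D\vee K_0}.$$

Since $B<\mathcal G$ and $o^2/A=1/N$, there is a constant $r<1$ with

$$\mathbb E\frac1{A'\vee K_0}\le\frac r{A\vee K_0}+O(1/N).\tag{20}$$

Suppose instead that $A<K_0$. By symmetry and the central limit theorem, the added signs give $A'\ge2K_0$ with probability bounded away from zero. So (20) holds in this case too, after increasing $r<1$.

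Iterating (20) gives $\mathbb E(A\vee K_0)^{-1}\le c_3/N$ at all block ends after $O(\log N)$ blocks. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2, part 2.** There is nothing to prove if $q^*=0$, so let $\rho>1-\theta^2$. For $L=1$ the gain is $\theta^2\sum_{k\le\ell}\rho^k$, which exceeds $1$ for large $\ell$. Choose $\mu$ so that Lemma 5 applies, and $a_0\le1$ with $c_3a_0^2\le\eta/3$. Put $R=2B/a_0$ and $a=\theta a_0/(4R)$.

Suppose $|\langle x,\sigma^{t-1}\rangle|\ge a_0N$. Clipping changes this inner product by at most $BN/R=a_0N/2$. So the signs drawn in the calibration have $|\langle v,\sigma^t\rangle|/N\ge2a-o_P(1)$. By (1), $\hat o^2$ estimates the square of this overlap with error $O_P(N^{-1/2})$. After the final sign changes, the overlap is $\pm a+o_P(1)$.

With a symmetric rounding rule the filter is odd in $b$, so the global sign does not affect accuracy. By Lemma 3, its accuracy after $T$ steps can be made at least $q_T-\eta/3$. By Lemma 2, we can choose $T$ with $q_T\ge q^*-\eta/3$. At most $T+1$ filters are stored at any time. ∎

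**Proof of Theorem 3, part 2.** The matrix $\Theta=(\theta^{2|t-t'|})_{t,t'\in[L]}$ is positive semidefinite. Jensen's inequality gives

$$\mathcal G\ge\theta^{4L}\rho^\ell\,\mathbf 1^T\Theta^{\ell-1}\mathbf 1\ge\theta^{4L}\rho L\,\big(\rho\,\mathbf 1^T\Theta\mathbf 1/L\big)^{\ell-1}.$$

As $L\to\infty$, $\mathbf 1^T\Theta\mathbf 1/L\to1/\rho_0$. So $\mathcal G>1$ for suitable $L$ and $\ell$. Lemma 5 then gives constant accuracy at block ends. By Jensen's inequality, drift within a block reduces the accuracy by at most the factor $\theta^{2L}$.

In the block model, reset $x$ to zero whenever a snapshot has more than $2Nd$ edges. This adds only $e^{-\Omega(N)}$ to (20), and gives the memory bound stated in Section 4. ∎

## G Proof of Theorem 3, Part 1

We use information percolation [23, 24]. Fix nodes $i,j$ and a time $t$. Let $\mathcal R_{ij}$ be the mean square of the posterior mean of $\sigma_i^t\sigma_j^t$ given all snapshots up to time $t$.

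Consider one observation of a hidden sign $\xi$ through a channel $(1+\xi g)Q$. Given the other observations, let $\xi$ have mean $u$, and write the mean of the target given also $\xi$ as $k_0+k_1\xi$. The observation raises the mean square by

$$k_1^2(1-u^2)^2\int\frac{g^2}{1+ug}\,dQ .$$

Revealing $\xi$ with probability $\pi$ would raise it by $\pi k_1^2(1-u^2)$. So $\mathcal R_{ij}$ does not decrease when a snapshot entry is replaced by such a revelation with $\pi=\rho/(N(1-\lambda))$. The same holds for a binary symmetric channel of correlation $\theta$, with $\pi=\theta^2$.

First replace all snapshot entries. Then reveal independent uniform signs $\chi_l^u$, which changes nothing, and put $\tau_l^u=\chi_l^u\sigma_l^u$. The $\tau_l^u$ are independent uniform signs. Up to known signs, the target is $\tau_i^t\tau_j^t$, and the revealed entries are products of two $\tau$'s.

Knowing $\chi$ is equivalent to knowing all $\chi_l^0$ and all $\chi_l^u\chi_l^{u+1}$. The former are independent of the target and the other observations. The latter are observations of $\tau_l^u\tau_l^{u+1}$ through independent binary symmetric channels of correlation $\theta$. Replace these as well.

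It follows that $\mathcal R_{ij}$ is at most the probability that $(i,t)$ and $(j,t)$ are connected, when spatial edges are open with probability $\pi=\rho/(N(1-\lambda))$ and temporal edges with probability $\theta^2$. A self-avoiding path with $k$ spatial edges has $k+1$ temporal segments, and $\sum_{n\in\mathbb Z}\theta^{2|n|}=1/\rho_0$. Therefore

$$\sum_j\mathcal R_{ij}\le\sum_{k\ge0}(N\pi)^k\rho_0^{-k-1}=O(1)$$

for $\rho<\rho_0$ and large $N$, uniformly in $t$. Finally,

$$\alpha_t\le\frac1N\,\mathbb E\big\|\mathbb E[\sigma^t(\sigma^t)^T\mid\mathbf Z^1,\dots,\mathbf Z^t]\big\|_F\le\frac1N\Big(\sum_{i,j}\mathcal R_{ij}\Big)^{1/2}=O(N^{-1/2}).\qquad∎$$
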